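\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The surjectivity threshold of random\\ piecewise affine mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coherent orientation and nonzero degree are the standard sufficient conditions for a piecewise affine map of $\R^n$ to be surjective. Neither is necessary. We determine when $x\mapsto x-A\psi(x)$ is surjective if $A$ is a large random matrix and $\psi$ is a scalar piecewise affine function with outer slopes $\alpha\ne\beta$. For independent entries of variance $1/n$ with a common symmetric subgaussian density, the map is surjective with high probability if $\alpha^2+\beta^2<2$, and with exponentially small probability if $\alpha^2+\beta^2>2$. This gives sharp thresholds for absolute value equations and for $Q$-matrices. For Gaussian entries we also find the probability of surjectivity in the critical window. Even there, with high probability, surjectivity is equivalent to having degree one and is decided by $O(\log^2n)$ matrix-vector products.
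\end{abstract}

\section{Introduction}

Throughout, $\norm\cdot$ is the Euclidean norm or the operator norm, and functions of one variable act on vectors entry by entry. Our terminology follows \cite{Sch}.

A continuous map $F:\R^n\to\R^n$ is \emph{piecewise affine} if it is assembled from finitely many affine maps, its \emph{selection functions}. It is \emph{coherently oriented} if their determinants are all positive or all negative, and such maps are surjective \cite{Sch}. Radons \cite{Rad} showed that this hypothesis is needed only on the unbounded cells, where it already forces a nonzero degree. For $n=1$ his condition is also necessary, so two slopes decide the question.

In higher dimensions a surjective map may have degree zero \cite{KW}. No comparably simple criterion is known, even for the maps
\begin{equation}\label{eq:F}
F(x)=x-A\psi(x),\qquad A\in\R^{n\times n},\quad \psi:\R\to\R\ \text{ piecewise affine}.
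\end{equation}
For $\psi(u)=\sigma|u|$, surjectivity means that an absolute value equation is solvable for every right-hand side \cite{RT}. For $\psi(u)=\sigma\max(u,0)$, it means that $I-\sigma A$ is a $Q$-matrix of linear complementarity theory \cite{CPS}. For the worst-case complexity of surjectivity see \cite{ReLU}.

We show that for typical matrices two slopes decide the question again. Let $\alpha\ne\beta$ be the slopes of $\psi$ near $-\infty$ and $+\infty$. Let $A$ have independent entries of variance $1/n$ with a common symmetric subgaussian density. Then (Theorem \ref{thm:univ})
\[
\lim_{n\to\infty}\P(F\text{ is surjective})=
\begin{cases}1&\text{if }\alpha^2+\beta^2<2,\\ 0&\text{if }\alpha^2+\beta^2>2.\end{cases}
\]
In the two examples the thresholds are $\sigma=1$ and $\sigma=\sqrt2$. The assumption $\alpha\neq\beta$ is essential, since for $\alpha=\beta$ the map is almost surely surjective.

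For Gaussian entries we resolve the transition itself (Theorem \ref{thm:main}). Topologically, the result supplies the converse which is missing in general: with high probability, $F$ either has degree one or is not surjective. Algorithmically, a short power iteration tells which case occurs, although $F$ has at least $2^n$ pieces.

The closest deterministic work is \cite{RT}, which introduces the aligned values used below and relates them to the degree. An early arXiv version of that paper conjectured that the degree of $x-A|x|$ is $1$ or $0$ according as the largest aligned value is below or above $1$. This cannot hold for all matrices, because the degree can be exponentially large \cite{Mor,Ste}. Theorem \ref{thm:main} proves it for most Gaussian matrices.

On the probabilistic side, the value $\sqrt2$ appears in the nonrigorous mean-field theory of random Lotka--Volterra systems \cite{Bun}, whose saturated equilibria solve the complementarity problem for $I-\sigma A$. The rigorous existence result of \cite{CMN} uses positive definiteness and covers $\sigma<1/\sqrt2$. For absolute value equations the standard norm condition covers $\sigma<1/2$. We know of no earlier proof of either side of the sharp threshold.

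Expected numbers of equilibria of random nonlinear systems have been computed by the Kac--Rice formula, for instance in \cite{FK}. Here the expectation does not detect the transition. By a classical sign-flipping argument (cf.\ \cite{Meg}), the homogeneous version of \eqref{eq:F} with a random right-hand side has on average exactly one solution, for all $\alpha,\beta$. We therefore compare the model with one in which a solution is planted, a method familiar from random constraint satisfaction \cite{AC}. The key observation is that outside the circle $\alpha^2+\beta^2=2$, planting a solution makes the vector of row sums of $A$ abnormally short.

Section \ref{sec:basics} collects the prerequisites. Section \ref{sec:main} treats Gaussian matrices and Section \ref{sec:univ} general entries. Section \ref{sec:lcp} records the consequences for complementarity problems.

\section{Degree and Probability Basics}\label{sec:basics}

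Put $\varphi(u)=\alpha u$ for $u\le0$ and $\varphi(u)=\beta u$ for $u\ge0$, and set
\[
F_\infty(x)=x-A\varphi(x),\qquad \kappa=\sqrt{(\alpha^2+\beta^2)/2},\qquad K=\max(|\alpha|,|\beta|).
\]
Following \cite{RT}, we call $\lambda>0$ an \emph{aligned value} if $A\varphi(x)=\lambda x$ for some $x\ne0$.

A vector or matrix is called \emph{Gaussian} if its entries are independent $N(0,1/n)$ variables. The density of a Gaussian vector in $\R^n$ is denoted by $\gamma$. The dimension $n$ is always large. Positive constants $c,C$ may change from line to line. They are uniform for $(\alpha,\beta)$ in compact subsets of the parameter region under consideration, which always excludes $\alpha=\beta$.

We will use the following facts.
\begin{enumerate}
\item A piecewise affine map with nonsingular selection functions is proper and has a global degree. If the degree is nonzero, the map is surjective \cite{Rad}. The degree is invariant under proper homotopies.

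\item \emph{Concentration} \cite{Ver}. An average of $n$ independent variables of subexponential norm at most $a$ deviates from its mean by more than $a\delta$ with probability at most $2e^{-cn\delta^2}$, for $0<\delta\le1$. An $n\times m$ matrix, $m\le n+1$, with independent centered entries of subgaussian norm $O(n^{-1/2})$ has norm at most $C$ with probability at least $1-e^{-cn}$. For Gaussian matrices one can take $C=3$.

\item For a Gaussian vector $g$, the variable $\log\norm g$ has density at most $C\sqrt n$ and is independent of $g/\norm g$. Hence every positively homogeneous Borel function $h\ge0$ satisfies
\begin{equation}\label{eq:anti}
\P(|h(g)-1|\le u)\le C\sqrt n\,u\qquad(u>0).
\end{equation}

\item \emph{Kac--Rice formula} \cite[Ch.~6]{AW}. Let $H$ be a Gaussian $n\times m$ matrix, and let $Y$ be a smooth map from an open set $\Omega\subset\R^n$ to the unit sphere of $\R^m$. Call $g\in\Omega$ a \emph{fixed point} if $g=HY(g)$. Conditioned on this equation, $H$ has the law of
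\[
H^g=gY^{\top}+H(I-YY^{\top}),\qquad Y=Y(g).
\]
For every Borel function $f\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{g\text{ fixed}}f(g,H)=\int_\Omega\gamma(g)\,\E\big[\,|\det(I-HY'(g))|\,f(g,H^g)\big]\,dg .
\end{equation}
Here we used $Y^\top Y'=0$, which gives $H^gY'=HY'$. A smooth $Y$ defined on a manifold of dimension less than $n$ almost surely has no fixed point.
\end{enumerate}

\begin{lemma}\label{lem:chain}
Let $A$ have a density and let $b\in\R^n$. Almost surely, each of the following statements implies the next.
\begin{enumerate}
\item[(a)] There is no aligned value in $[1,\infty)$.
\item[(b)] $\deg F=1$.
\item[(c)] $\deg F\ne0$.
\item[(d)] $F$ is surjective.
\item[(e)] The equation $F_\infty(x)=b$ has a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Almost surely all selection functions are nonsingular. Since $F-F_\infty$ is bounded, the two maps have the same degree. Under (a), the homogeneous maps $x-sA\varphi(x)$, $0\le s\le1$, vanish only at $0$. They therefore form a proper homotopy to the identity, which gives (b). Clearly (b) implies (c), and (c) implies (d) by Fact 1. Under (d), every point is within a fixed distance of the image of $F_\infty$. This image is a closed cone, so it is $\R^n$.
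\end{proof}

\begin{lemma}\label{lem:det}
Let $W\in\R^{n\times n}$ have independent $N(0,\Sigma/n)$ rows. Let $G'\in\R^{n\times n}$ be Gaussian, $L$ a fixed matrix, and $\eta>0$. Then
\begin{align*}
\E\det(I-W)^2&=\int_0^\infty ne^{-n\tau}\det(I+\tau\Sigma)\,d\tau,\\
\E\det(L+\sqrt\eta\,G')^2&=\int_0^\infty ne^{-n\tau}\det(L^\top L+\tau\eta I)\,d\tau .
\end{align*}
\end{lemma}
\begin{proof}
Expand $\det(I-W)$ in principal minors. Distinct minors are orthogonal in $L^2$, as one sees by changing the sign of a row. For $|S|=k$ we have $\E\det(W_{SS})^2=k!\,n^{-k}\det\Sigma_{SS}$, and $k!\,n^{-k}=\int_0^\infty ne^{-n\tau}\tau^k d\tau$. For the second identity, make $L$ diagonal by its singular value decomposition and expand in the same way.
\end{proof}

\section{Main result}\label{sec:main}

In this section $A=G$ is Gaussian, $b$ is an independent Gaussian vector, and $H=[G,b]$. We use two maps into the unit sphere of $\R^{n+1}$:
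\begin{align*}
Y_{\rm al}(g)&=\big(\varphi(g)/\norm{\varphi(g)},\,0\big)&&\text{on }\Omega=\{\norm{\varphi(g)}>\tfrac12\},\\
Y_{\rm sol}(g)&=\big(\varphi(g),\,s(g)\big),\quad s(g)=\sqrt{1-\norm{\varphi(g)}^2},&&\text{on }\Omega=\{\norm{\varphi(g)}<1\}.
\end{align*}
If $G\varphi(x)=\lambda x$ with $x\neq0$ and $\lambda>1/2$, then $g=\lambda x/\norm{\varphi(x)}$ is a fixed point for $Y_{\rm al}$, and $\norm{\varphi(g)}=\lambda$. If $F_\infty(x)=b$, then $g=x/\sqrt{1+\norm{\varphi(x)}^2}$ is a fixed point for $Y_{\rm sol}$.

Both maps are smooth on the relative interior of each face of each orthant. By Fact 4, almost surely no fixed point has a zero coordinate, so \eqref{eq:KR} applies. Replacing $1/2$ by $0$ shows likewise that no vector belonging to an aligned value has a zero coordinate.

For $\mu\ge0$ and $x$ without zero coordinates put
\[
w_\mu(x)=\prod_{i=1}^n\big(1+\mu\varphi'(x_i)^2\big)^{1/2}e^{-n\mu\varphi(x_i)^2/2},\qquad p_\mu=\gamma\,w_\mu .
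\]
Then $p_\mu$ is a probability density. Under it the coordinates are independent with fair signs. Given its sign, $\sqrt n\,|x_i|$ is the modulus of an $N(0,(1+\mu d^2)^{-1})$ variable, where $d\in\{\alpha,\beta\}$ is the corresponding slope. These densities dominate the Kac--Rice intensity.

\begin{lemma}\label{lem:weight}
There is a constant $\mu^*$ such that, with $\mathcal M=[0,\mu^*]\cap n^{-1}\mathbb Z$, for all $\lambda\ge1/2$,
\begin{align*}
\Delta(x,\lambda)&:=\Big(\int_0^\infty ne^{-n\tau}\prod_i\big(1+\tau\varphi'(x_i)^2/\lambda^2\big)\,d\tau\Big)^{1/2}\\
&\le C\sqrt n\;e^{Cn(\norm{\varphi(x)}^2-\lambda^2)_+}\sum_{\mu\in\mathcal M}w_\mu(x).
\end{align*}
\end{lemma}
\begin{proof}
Choose $\tau_0$ so that $1+4K^2\tau\le e^{\tau/2}$ for $\tau\ge\tau_0$. That range contributes at most $2=2w_0^2$ to the integral. For $\tau\le\tau_0$ put $\mu=\tau/\lambda^2\le\mu^*:=4\tau_0$. The integrand then equals $n\,w_\mu(x)^2e^{n\mu(\norm{\varphi(x)}^2-\lambda^2)}$. Finally, $w_\mu\le e^{K^2/2}w_{\mu'}$ whenever $\mu'\le\mu\le\mu'+1/n$.
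\end{proof}

The row sums of $G$ will rule out all but the smallest $\mu$. Put
\[
y_0=\operatorname{sign}(\beta-\alpha)\,n^{-1/2}(1,\dots,1)^\top,\qquad \mathcal T_\delta=\{\norm{Gy_0}^2\ge1-\delta\}.
\]
By Fact 2, the event $\mathcal T_\delta$ fails with probability at most $2e^{-cn\delta^2}$.

\begin{lemma}[Short row sums]\label{lem:detect}
There are constants $\delta_0,C_1>0$ with the following property. Let $0<\delta\le\delta_0$ and $C_1\delta\le\mu\le\mu^*$. Let $x$ have density $p_\mu$, and let $z$ be an independent Gaussian vector. Then, with probability at least $1-Ce^{-cn\delta^2}$,
\[
\norm{mx+\sqrt{1-m^2}\,z}^2\le1-2\delta\qquad\text{whenever}\qquad
\frac{|\ip{\varphi(x)}{y_0}|}{\max(2,\norm{\varphi(x)})}\le|m|\le1 .
\]
\end{lemma}
\begin{proof}
We have $\E\norm x^2=\frac12\sum_{d\in\{\alpha,\beta\}}(1+\mu d^2)^{-1}\le1-c\mu$. Moreover,
\[
\E\ip{\varphi(x)}{y_0}=\frac1{\sqrt{2\pi}}\,\Big|\frac{\beta}{\sqrt{1+\mu\beta^2}}-\frac{\alpha}{\sqrt{1+\mu\alpha^2}}\Big|\ge c,
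\]
because $d\mapsto d/\sqrt{1+\mu d^2}$ is strictly increasing and $\alpha\ne\beta$. By Fact 2, with the stated probability,
\[
\norm x^2\le1-c\mu+\delta,\quad \norm z^2\le1+\delta,\quad |\ip xz|\le\delta,\quad \ip{\varphi(x)}{y_0}\ge c/2 .
\]
Then $\norm{\varphi(x)}\le2K$, so $|m|$ is bounded below by a positive constant. The squared norm in question is at most $1-cm^2\mu+2\delta$. Take $C_1$ large.
\end{proof}

For either choice of $Y$, define the \emph{planted model} $\P_\mu$ as follows. Draw $g$ with density $p_\mu$, independently of $H$, and form the pair $(g,H^g)$. We extend $Y$ by a constant unit vector outside $\Omega$. In the model $\P_0$ the planted fixed point is simply a Gaussian vector. The next statement says that whatever is very unlikely in this one model happens at no actual fixed point.

\begin{proposition}[Transfer]\label{prop:transfer}
For $Y\in\{Y_{\rm al},Y_{\rm sol}\}$ and every Borel set $\mathcal B\subset\Omega\times\R^{n\times(n+1)}$,
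\[
\P\big(\text{some fixed point $g$ has }(g,H)\in\mathcal B\big)\le Cn^2\big(\P_0(\mathcal B)+e^{-n}\big)^c .
\]
\end{proposition}
\begin{proof}
Let $D=\operatorname{diag}\varphi'(g_i)$ and $\Sigma=Y'^\top Y'$. For $Y_{\rm al}$ we have $\Sigma\preceq D^2/\norm{\varphi(g)}^2$, and in this case we put $s=1$. For $Y_{\rm sol}$ we have $\Sigma=D(I+s^{-2}\varphi(g)\varphi(g)^\top)D$. The determinant formula for a rank-one update then gives
\[
\det(I+\tau\Sigma)\le\big(1+s^{-2}\norm{\varphi(g)}^2\big)\det(I+\tau D^2)=s^{-2}\det(I+\tau D^2).
\]
In both cases Lemmas \ref{lem:det} and \ref{lem:weight} yield
\[
\gamma(g)\big(\E\det(I-HY'(g))^2\big)^{1/2}\le C\sqrt n\,s^{-1}\sum_{\mu\in\mathcal M}p_\mu(g).
\]
Let $\mathcal B'=\mathcal B\cap\mathcal T_\delta$, where $\mathcal T_\delta$ refers to the first $n$ columns of the matrix. By \eqref{eq:KR} and Cauchy--Schwarz, the probability to be estimated is at most
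\[
2e^{-cn\delta^2}+C\sqrt n\sum_{\mu\in\mathcal M}\int_\Omega p_\mu(g)\,s^{-1}\,\P\big((g,H^g)\in\mathcal B'\big)^{1/2}dg .
\]
A vector with density $p_\mu$ is a positively homogeneous function of a Gaussian vector. So \eqref{eq:anti} gives $\P_\mu(g\in\Omega,\ s\le u)\le C\sqrt n\,u^2$. Splitting the integral at $s=u$ bounds it by $C\sqrt n\,u+u^{-1}\P_\mu(\mathcal B')^{1/2}$. With $u=\P_\mu(\mathcal B')^{1/4}$, the whole expression is at most
\[
2e^{-cn\delta^2}+Cn^2\max_{\mu\in\mathcal M}\P_\mu(\mathcal B')^{1/4}.
\]

In the planted model, $H^g(y_0,0)=mg+\sqrt{1-m^2}\,z$, where $m=\ip{Y(g)}{(y_0,0)}$ and $z$ is Gaussian and independent of $g$. For $\mu\ge C_1\delta$, Lemma \ref{lem:detect} therefore gives $\P_\mu(\mathcal B')\le Ce^{-cn\delta^2}$. For $\mu<C_1\delta$ we use
\[
\int\frac{p_\mu^2}{\gamma}=\Big(\frac12\sum_{d\in\{\alpha,\beta\}}\frac{1+\mu d^2}{\sqrt{1+2\mu d^2}}\Big)^n\le e^{nK^4\mu^2/2},
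\]
which gives $\P_\mu(\mathcal B)\le e^{Cn\delta^2}\P_0(\mathcal B)^{1/2}$. Altogether we obtain the bound
\[
Cn^2\big(e^{-cn\delta^2}+e^{Cn\delta^2}\P_0(\mathcal B)^{1/8}\big)\qquad(0<\delta\le\delta_0).
\]
We may assume $\P_0(\mathcal B)+e^{-n}<1$. Now choose $n\delta^2=-c'\log(\P_0(\mathcal B)+e^{-n})$ with a small constant $c'$.
\end{proof}

\begin{corollary}\label{cor:gauss}
With probability at least $1-e^{-cn}$, all statements of Lemma \ref{lem:chain} hold if $\kappa<1$, and all of them fail if $\kappa>1$. In the second case, with probability at least $1-e^{-cn}$, the image of $F_\infty$ contains at most a fraction $e^{-cn}$ of the unit sphere.
\end{corollary}
\begin{proof}
For Gaussian $g$, the average $\norm{\varphi(g)}^2$ has mean $\kappa^2$. If $\kappa<1$, apply Proposition \ref{prop:transfer} to $Y_{\rm al}$ and $\mathcal B=\{\norm{\varphi(g)}\ge1\}$. If $\kappa>1$, apply it to $Y_{\rm sol}$ and $\mathcal B=\{\norm{\varphi(g)}<1\}$. In both cases $\P_0(\mathcal B)\le e^{-cn}$. The last claim follows from Markov's inequality, since the direction of $b$ is uniform.
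\end{proof}

To resolve the transition we use the power iteration
\[
y_{k+1}=\frac{\varphi(Gy_k)}{\norm{\varphi(Gy_k)}},\qquad \Lambda=\norm{\varphi(Gy_t)},
\]
with $y_{k+1}=y_0$ if the denominator vanishes. For the rest of the section, $t$ is an integer and
\[
\log^2n\le t\le n^{1/15},\qquad \varepsilon=\sqrt{t\log n/n}.
\]
Note that $t^{11/2}\varepsilon\to0$.

Let $Z,Z'$ be standard normal variables with correlation $r=\cos\theta$, $0\le\theta\le\pi$. Writing $\varphi$ as a combination of $u$ and $|u|$ gives the familiar formula (cf.\ \cite{CS})
\[
q(r):=\frac{\E\,\varphi(Z)\varphi(Z')}{\kappa^2}=r+\nu(\sin\theta-\theta\cos\theta),\qquad
\nu=\frac{(\beta-\alpha)^2}{2\pi\kappa^2}\in\Big(0,\frac2\pi\Big].
\]
We denote its iterates by $q^k$. The rate in the next lemma is known from the theory of deep networks \cite{HDR}.

\begin{lemma}\label{lem:q}
The map $q:[-1,1]\to[-1,1]$ is $1$-Lipschitz and satisfies $q(r)\ge r$. Moreover, $1-q^k(r)\le C/(k+1)^2$ for all $r$, and $1-q^k(\sqrt\nu)\ge c/(k+1)^2$.
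\end{lemma}
\begin{proof}
We have $q'(r)=1-\nu\theta\in[-1,1]$. Put $u=1-r$ and $\tilde u=1-q(r)$. Then $cu^{3/2}\le u-\tilde u\le Cu^{3/2}$, so $\tilde u^{-1/2}-u^{-1/2}\ge c$ for $r<1$. For $0\le r<1$, convexity of $q$ gives $\tilde u\ge(1-\nu)u$, and hence also $\tilde u^{-1/2}-u^{-1/2}\le C$. Iterate these inequalities.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\Gamma$ be a Gaussian matrix with $n$ rows and at most $t+2$ columns, and put $\Phi(a)=\varphi(\Gamma a)$. With probability at least $1-n^{-t}$, all unit vectors $a,a'$ satisfy
\begin{gather}
\ip{\Phi(a)}{\Phi(a')}=\kappa^2q(\ip a{a'})+O(\varepsilon),\qquad \ip{\Phi(a)}{y_0}=\kappa\sqrt\nu+O(\varepsilon),\label{eq:net1}\\
\big|\norm{\Phi(a)}-\norm{\Phi(a')}\big|\le C\varepsilon\norm{a-a'}+1/n.\label{eq:net2}
\end{gather}
\end{lemma}
\begin{proof}
The left sides in \eqref{eq:net1} are averages of independent variables with bounded subexponential norm and the indicated means. The difference $\norm{\Phi(a)}^2-\norm{\Phi(a')}^2$ is an average of centered variables of subexponential norm at most $C\norm{a-a'}$. Apply Fact 2, with $\delta$ a large multiple of $\varepsilon$, to all pairs from an $n^{-2}$-net of the sphere. There are at most $e^{Cn\varepsilon^2}$ such pairs. If $\norm\Gamma\le3$, passing from the net to the sphere costs $O(n^{-2})$. Since $\norm{\Phi(a)}=\kappa+O(\varepsilon)$, the bound on the difference of squares gives \eqref{eq:net2}.
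\end{proof}

\begin{theorem}\label{thm:main}
Let $A=G$ and $b$ be independent and Gaussian, and let $(\alpha,\beta)$ range over a compact subset of $\{\alpha\ne\beta\}$.
\begin{enumerate}
\item With probability at least $1-n^{-10}$, every aligned value greater than $1/2$ lies within $C\varepsilon/t$ of $\Lambda$, and $F_\infty(x)=b$ has no solution unless $\Lambda\le1+C\varepsilon/t$.
\item With probability at least $1-C\sqrt{(\log n)/t}$, each of the statements (a)--(e) of Lemma \ref{lem:chain} is equivalent to $\Lambda<1$.
\item For independent standard normal variables $Z_1,\dots,Z_n$,
\[
\Big|\,\P(F\text{ is surjective})-\P\Big(\sum_{i=1}^n\varphi(Z_i)^2<n\Big)\Big|\le Cn^{-1/31}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We reveal the matrix one direction at a time, as in \cite{Bol}.

\emph{The planted model.} Work under $\P_0$, and run the iteration with the first $n$ columns of $H^g$. Apply Gram--Schmidt to
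\[
Y(g),\ (y_0,0),\ \dots,\ (y_t,0),
\]
choosing a new orthonormal vector by a fixed rule in case of linear dependence. The matrix $H^g$ maps the first basis vector to $g$. Each later basis vector is determined by the images of the earlier ones, and is orthogonal to the earlier ones. Hence the images are the columns of a Gaussian matrix $\Gamma$.

Let $a_*,a_0,\dots,a_t$ be the coordinate vectors of the listed vectors in this basis. Then
\[
\varphi(g)=\Phi(a_*),\qquad y_{k+1}=\Phi(a_k)/\norm{\Phi(a_k)},\qquad\Lambda=\norm{\Phi(a_t)}.
\]
Assume that $g\in\Omega$ and that the conclusions of Lemma \ref{lem:net} hold. Put $r_k=\ip{a_*}{a_k}=\ip{Y(g)}{(y_k,0)}$. For $Y=Y_{\rm al}$, \eqref{eq:net1} gives
\begin{equation}\label{eq:rec}
r_{k+1}=q(r_k)+O(\varepsilon).
\end{equation}
By Lemma \ref{lem:q}, $1-r_t\le C/t^2+Ct\varepsilon\le C/t^2$. Thus $\norm{a_t-a_*}\le C/t$, and \eqref{eq:net2} gives
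\begin{equation}\label{eq:close}
\big|\Lambda-\norm{\varphi(g)}\big|\le C\varepsilon/t .
\end{equation}

For $Y=Y_{\rm sol}$, suppose that $\Lambda>1$. Both $\Lambda$ and $\norm{\varphi(g)}<1$ equal $\kappa+O(\varepsilon)$, so $\norm{\varphi(g)}=1-O(\varepsilon)$. Hence \eqref{eq:rec} and \eqref{eq:close} hold again, and $\Lambda\le1+C\varepsilon/t$.

In both cases the exceptional set has $\P_0$-probability at most $n^{-t}$. Proposition \ref{prop:transfer} now proves the first claim.

\emph{The law of $\Lambda$.} Return to the original model, and apply the same construction to $y_0,\dots,y_t$ alone. It yields a Gaussian matrix $\Gamma$ and coordinate vectors $a_k$. Assume the conclusions of Lemma \ref{lem:net}, and put $q_j=q^j(\sqrt\nu)$. Induction on $j$ using \eqref{eq:net1} gives
\[
\ip{y_j}{y_k}=q_j+O(t\varepsilon)\qquad(0\le j<k\le t).
\]
Let $Q$ be the deterministic matrix with unit diagonal and off-diagonal entries $q_{\min(j,k)}$. The sequence $q_j$ is nonnegative and increasing, so the matrix $(q_{\min(j,k)})_{j,k}$ is positive semidefinite. Lemma \ref{lem:q} therefore gives $Q\succeq ct^{-2}I$. The Gram matrix of the $y_k$ differs from $Q$ by at most $Ct^2\varepsilon=o(t^{-2})$ in Frobenius norm.

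The $a_k$ are the rows of the Cholesky factor of this Gram matrix. For a Cholesky factorization $P=RR^\top$, the matrix $R^{-1}dR$ is the lower triangular part of $R^{-1}dP\,R^{-\top}$ with its diagonal halved. Thus
\[
\norm{dR}_F\le\norm P^{1/2}\norm{P^{-1}}\,\norm{dP}_F .
\]
Let $\bar a$ be the last row of the Cholesky factor of $Q$. Integrating along the segment from $Q$ to the Gram matrix gives $\norm{a_t-\bar a}\le Ct^{9/2}\varepsilon\le C/t$. By \eqref{eq:net2},
\[
\big|\Lambda-\norm{\varphi(\Gamma\bar a)}\big|\le C\varepsilon/t .
\]
Since $\bar a$ is a deterministic unit vector, $\Gamma\bar a$ is Gaussian.

\emph{Conclusion.} By \eqref{eq:anti}, $\norm{\varphi(\Gamma\bar a)}$ lies within $O(\varepsilon/t)$ of $1$ with probability at most $C\sqrt n\,\varepsilon/t=C\sqrt{(\log n)/t}$. Outside this event and the earlier exceptional events, there are two possibilities. Either $\Lambda$ and $\norm{\varphi(\Gamma\bar a)}$ are both below $1$ and (a) holds, or both are above $1$ and (e) fails. Lemma \ref{lem:chain} gives the second claim. The choice $t=\lfloor n^{1/15}\rfloor$ gives the third.
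\end{proof}

\begin{remark}
With $t=\lceil\log^2n\rceil$, testing whether $\Lambda<1$ takes $O(n^2\log^2n)$ arithmetic operations. It decides surjectivity with error probability tending to zero, uniformly across the transition.
\end{remark}

\section{General entries}\label{sec:univ}

Fix a symmetric subgaussian random variable $\xi$ with variance $1$ and a density. In this section the entries of $[A,b]$ are independent copies of $\xi/\sqrt n$, and constants may depend on the law of $\xi$.

\begin{lemma}\label{lem:sub}
The expected number of solutions of $F_\infty(x)=b$ is $1$. If $\kappa<1$, the probability of an aligned value in $[1,\infty)$ tends to zero.
\end{lemma}
\begin{proof}
Fix an orthant, and let $D$ be the diagonal matrix of slopes on it. For a diagonal sign matrix $T$, the substitution $(A,b)\mapsto(TAT,Tb)$ preserves the law. It multiplies $(I-AD)^{-1}b$ by $T$. Hence this vector lies in the given orthant with probability $2^{-n}$, which proves the first claim.

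The substitution also multiplies the eigenvectors of $AD$ by $T$. For a suitable $T$, an eigenvector with positive eigenvalue thus belongs to an aligned value of $TAT$. By the start of Section \ref{sec:main} and absolute continuity, almost surely such eigenvectors have no zero coordinates. In particular their eigenspaces are lines, each meeting two orthants. Summing over the orthants bounds the probability in the second claim by $2\,\E N$. Here $N$ is the number of zeros of
\[
p(z)=\det(I-zAD)=\sum_kc_kz^k
\]
in the closed unit disc, and $D$ now has independent uniform entries in $\{\alpha,\beta\}$.

We show $\E N\to0$ by the method of \cite{BCG}. Expanding minors gives $\E c_k^2\le\kappa^{2k}$. Fix $1<r<1/\kappa$. Jensen's formula gives $r^{2N}\le\sum_kc_k^2r^{2k}$, and the right side has bounded expectation. So it suffices to prove $\P(N>0)\to0$.

Put $T_k=\operatorname{tr}(AD)^k$, and expand $\E T_k^2$ over pairs of closed walks of length $k$. Every directed edge must occur an even number of times, so at most $k$ vertices occur. The leading terms have exactly $k$ vertices, each with one outgoing edge. Then either both walks run through the same $k$-cycle, or each runs twice through its own $k/2$-cycle. Hence $\limsup_n\E T_k^2\le(k+1)\kappa^{2k}$.

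It follows that, for fixed $m$ and large $n$, the bound $\sum_{k\le m}|T_k|r^k/k\le B$ holds with probability at least $1-C/B$, where $C$ does not depend on $m$. The functions $p$ and $\exp(-\sum_{k\le m}T_kz^k/k)$ have the same Taylor coefficients up to order $m$. On this event, Cauchy's estimates give
\[
\min_{|z|\le1}|p(z)|\ge e^{-B}-\frac{e^Br^{-m}}{r-1}-\sum_{k>m}|c_k| .
\]
The last sum has expectation at most $C\kappa^m$. Choose first $B$ and then $m$ large.
\end{proof}

For $\kappa>1$ we need a form of Corollary \ref{cor:gauss} that also excludes approximate solutions. Call a random vector $v\in\R^n$ \emph{admissible of size $\omega\ge0$} if its entries are independent copies of a finite sum $n^{-1/2}\sum_ju_j\xi_j$ with $\sum_ju_j^2=\omega^2$. Here the $\xi_j$ are independent, and each is standard normal or distributed as $\xi$.

\begin{lemma}\label{lem:robust}
Let $\kappa>1$. There is a constant $\varepsilon_0>0$ such that for Gaussian $G$ and independent admissible $v$ of any size $\omega$, with probability at least $1-e^{-cn}$,
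\[
\norm{x-G\varphi(x)-v}\ge\varepsilon_0\big(\norm{\varphi(x)}+\omega\big)\qquad\text{for all }x\in\R^n .
\]
\end{lemma}
\begin{proof}
Put $Z(x)=x-G\varphi(x)-v$. Up to exponentially small probability, $\norm G\le3$, $\norm v\le2\omega$ and $\norm{\varphi(v)}\ge\omega/2$. We will prove the following claim, both for $\omega=0$ and uniformly for $\omega$ in any compact subinterval of $(0,\infty)$.
\begin{quote}
For some $\varepsilon>0$, it is exponentially unlikely that there is an $x_0$ with $\norm{\varphi(x_0)}=1$ and $\norm{Z(x_0)}\le\varepsilon^2$.
\end{quote}
This implies the lemma. By homogeneity, the case $\omega=0$ covers all $x$ for which $\omega/\norm{\varphi(x)}$ is small. If $\norm{\varphi(x)}/\omega$ is small, then $K\norm{x-v}\ge\norm{\varphi(v)}-\norm{\varphi(x)}$ gives $\norm{Z(x)}\ge c\omega$. The remaining ratios are covered by applying the claim to finitely many multiples of $v$.

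We choose small constants $\eta,\rho,r,\varepsilon$ in this order, each sufficiently small in terms of the preceding ones. The constants $B,C$ below do not depend on them. Any $x_0$ as in the claim has $\norm{x_0}\le B$. Let $S$ be the set of indices with $|x_{0,i}|\le r/\sqrt n$.

\emph{Many small coordinates.} The vectors of norm at most $B$ with $|S|>\rho n$ have a $2\varepsilon$-net of size at most $C^nr^{\rho n}\varepsilon^{-n}$. A fixed $x$ with $\norm{\varphi(x)}\ge1/2$ satisfies $\norm{Z(x)}\le C\varepsilon$ with probability at most $(C\varepsilon)^n$. So this case has probability at most $C^nr^{\rho n}\le e^{-n}$.

\emph{Few small coordinates.} Suppose $|S|\le\rho n$. Set
\begin{gather*}
\mathcal X=\{x:\norm x\le B+1,\ |\norm{\varphi(x)}-1|\le2Kr\},\\
\mathcal I=\int_{\mathcal X}\varepsilon^{-n}\gamma(Z(x)/\varepsilon)\,\det\big(Z'(x)^\top Z'(x)+\eta^2I\big)^{1/2}dx .
\end{gather*}
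To bound $\mathcal I$ from below, integrate only over the points $x=x_0+u+u'$ of the following form. The vector $u$ is supported off $S$, with $|u_i|<r/\sqrt n$. The vector $u'$ is supported on $S$, with $0<|u_i'|<\varepsilon/\sqrt n$, and $u_i'$ has the sign of $x_{0,i}$ (positive if $x_{0,i}=0$).

These points lie in one orthant, whose closure contains $x_0$. There $Z'$ is a constant matrix $L$, and $Z(x)=Lu+e$ with $e=Z(x_0)+Lu'$ and $\norm e\le C\varepsilon\sqrt\rho$. By the symmetry $u\mapsto-u$, the presence of $e$ lowers the integral over $u$ by a factor of at most $e^{C\rho n}$.

Let $L_1$ consist of the columns of $L$ off $S$. Compare the remaining integral with the normal law of covariance $n^{-1}\varepsilon^2(L_1^\top L_1+\eta^2I)^{-1}$. Its coordinates have standard deviation at most $\varepsilon/(\eta\sqrt n)$. \v Sid\'ak's inequality \cite{Sid} states that a centered box has at least the product of the marginal probabilities under a centered normal law. Also, a Schur complement gives $\det(L^\top L+\eta^2I)\ge\eta^{2|S|}\det(L_1^\top L_1+\eta^2I)$. Therefore
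\begin{equation}\label{eq:lower}
\mathcal I\ge e^{-C\rho n}\Big(\frac{\eta}{\sqrt{2\pi}}\Big)^{\rho n}\,\P\big(|N(0,1)|<r\eta/\varepsilon\big)^n\ge e^{-\eta n}.
\end{equation}

\emph{The expectation of $\mathcal I$.} Fix $v$ with $\norm v\le2\omega$, and fix $x\in\mathcal X$. Put
\[
R=(\norm{\varphi(x)}^2+\varepsilon^2)^{1/2}=1+O(r),\qquad Y=(\varphi(x),\varepsilon)/R,\qquad g=(x-v)/R .
\]
Let $G^x$ consist of the first $n$ columns of $gY^\top+H(I-YY^\top)$, with $H$ Gaussian. Conditioning on $HY=g$ shows that, for Borel $f\ge0$,
\[
\E\big[\varepsilon^{-n}\gamma(Z(x)/\varepsilon)f(G)\big]=R^{-n}\gamma(g)\,\E f(G^x)\le e^{Crn}\gamma(x-v)\,\E f(G^x).
\]

Let $D=\operatorname{diag}\varphi'(x_i)$. Then $I-G^xD$ differs by a rank-one matrix of bounded norm from $L_0=I-W$, where $W$ has independent $N(0,\Sigma/n)$ rows and $\Sigma\preceq D^2$. The rank-one term changes $\det(L_0^\top L_0+\eta^2I)$ by a factor of at most $(1+C/\eta)^2$. Now use the second identity of Lemma \ref{lem:det}, restricted to $\tau\ge\eta$, and then the first. This gives
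\[
\E\det(L_0^\top L_0+\eta^2I)\le e^{\eta n}\,\E\det(L_0+\sqrt\eta\,G')^2\le\frac{e^{\eta n}}{1-\eta}\,\Delta\big(x,\sqrt{1-\eta}\big)^2 .
\]
By Lemma \ref{lem:weight} and Cauchy--Schwarz,
\begin{equation}\label{eq:upper}
\E\big[\mathcal I;\ \mathcal T_\delta,\ \norm v\le2\omega\big]\le e^{C\eta n}\max_{\mu\in\mathcal M}\ \E_v\int_{\mathcal X}\gamma(x-v)\,w_\mu(x)\,\P(G^x\in\mathcal T_\delta)^{1/2}dx .
\end{equation}

We show that the maximum is at most $e^{-c_0n}$, with $c_0$ and $\delta$ independent of $\eta,\rho,r,\varepsilon$. Let $z$ be Gaussian and independent of $v$. The entries of $v+z$ are symmetric, so $\E\norm{\varphi(v+z)}^2=\kappa^2(1+\omega^2)>1$. Hence $\P(v+z\in\mathcal X)\le e^{-cn}$. Since $w_\mu\le e^{nK^2\mu/2}$, this settles all $\mu$ below a constant $\mu_0>0$.

Let $\mu\ge\mu_0$, and take $\delta=\min(\delta_0,\mu_0/C_1)$. If $v=0$, the bound follows from Lemma \ref{lem:detect}: replacing $x$ by $g=x/R$ changes the squared norm there by $O(r)<\delta$. If $\omega$ lies in a compact subinterval of $(0,\infty)$, symmetry and a Gaussian integration give
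\[
\E\,w_\mu(v+z)=\Big(\frac12\sum_{d\in\{\alpha,\beta\}}\E\exp\Big(-\frac{\mu d^2\,nv_1^2}{2(1+\mu d^2)}\Big)\Big)^n\le e^{-cn}.
\]
The last step uses $\P(nv_1^2\ge\omega^2/4)\ge c$, which follows from the second and fourth moments.

For $\eta$ small, \eqref{eq:lower}, \eqref{eq:upper} and Markov's inequality prove the claim.
\end{proof}

\begin{theorem}\label{thm:univ}
Let $[A,b]$ be as above, and let $\psi$ be piecewise affine with outer slopes $\alpha\ne\beta$.
\begin{enumerate}
\item If $\alpha^2+\beta^2<2$, then with probability tending to one, $F$ is surjective of degree $1$ and $F_\infty(x)=b$ has exactly one solution.
\item If $\alpha^2+\beta^2>2$, then with probability at least $1-e^{-cn}$, $F$ has degree $0$ and is not surjective, and $F_\infty(x)=b$ has no solution.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Lemmas \ref{lem:chain} and \ref{lem:sub}. Indeed, the number of solutions has mean $1$ and is positive with probability tending to one.

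For the second part it suffices, by Lemma \ref{lem:chain}, to exclude solutions. As in \cite{OT}, we set the large coordinates aside and use Lindeberg's replacement method on the others. Assume $\norm{[A,b]}\le B$. After scaling, a solution gives
\[
x=A\varphi(x)+sb,\qquad\norm{\varphi(x)}^2+s^2=1,\qquad\norm x\le B .
\]
Let $\varepsilon_1,\delta$ be small constants, and let $J$ index the $\lceil\delta n\rceil$ coordinates of $x$ of largest modulus. Approximate $(\varphi(x_J),s)$ by a point $u$ of a fixed $\varepsilon_1$-net of the unit ball. There are at most $e^{h(\delta)n}$ pairs $(J,u)$, where $h(\delta)\to0$ as $\delta\to0$ for fixed $\varepsilon_1$.

Fix such a pair. Let $A'$ be the principal submatrix of $A$ off $J$, and put $v=[A_{J^c,J},b_{J^c}]u$. Then $v$ is independent of $A'$. Let $\mathcal N$ be an $\varepsilon_1$-net, of size at most $(C/\varepsilon_1)^n$, in the set
\[
\{x'\in\R^{J^c}:\ \norm{x'}\le B,\ \norm{x'}_\infty\le B/\sqrt{\delta n},\ \norm{\varphi(x')}+\norm u\ge1/2\}.
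\]
This set contains $x_{J^c}$. With $\ell(z)=z^2/(1+z^2)$ define
\[
\mathcal E(A',v)=\min_{x'\in\mathcal N}\frac1n\sum_{i\notin J}\ell\big(\sqrt n\,(x'-A'\varphi(x')-v)_i\big).
\]
A solution belonging to $(J,u)$ forces $\mathcal E(A',v)\le C\varepsilon_1^2$.

\emph{Gaussian entries.} Replace $A'$ by a matrix $G'$ with independent $N(0,1/n)$ entries. We claim that $\mathcal E(G',v)\ge c_1$ with probability tending to one, where $c_1>0$ does not depend on $\varepsilon_1$ or on the small constant $\delta$.

Suppose that some $x'$ gives a value below $c_1$. Then the residual has norm at most $\sqrt{2c_1}$ off a set $S$ of at most $2c_1n$ rows. Approximate $\varphi(x'_S)$ by a point $u'$ of an $\varepsilon_2$-net of the ball of radius $KB$. Delete the rows and columns in $S$ to obtain $x''$ and $G''$, and let $v''$ be the restriction of $v+G'_{J^c,S}u'$ to the remaining rows. If $\norm{G'}\le3$, then
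\[
\norm{x''-G''\varphi(x'')-v''}\le\sqrt{2c_1}+3\varepsilon_2,\qquad
\norm{\varphi(x'')}+\sqrt{\norm u^2+\norm{u'}^2}\ge\tfrac14 .
\]
For fixed $(S,u')$, the vector $v''$ is admissible and independent of $G''$. Lemma \ref{lem:robust} applies in the reduced dimension $n''$, with slopes and size multiplied by $\sqrt{n''/n}$. This factor is close to $1$. For small $\varepsilon_2$ and $c_1$, the displayed event therefore has probability at most $e^{-cn}$. Decreasing $c_1$ makes the number of pairs $(S,u')$ smaller than $e^{cn/2}$. This proves the claim, and so $\E\,\mathcal E(G',v)\ge c_1/2$.

\emph{Replacement.} Write $\mathcal E=\min_{x'}f_{x'}$, and replace this minimum by
\[
-\frac1{\theta n}\log\sum_{x'\in\mathcal N}e^{-\theta nf_{x'}} .
\]
The error is at most $\theta^{-1}\log(C/\varepsilon_1)$. The first three derivatives of $\ell$ are bounded, and $\norm{x'}_\infty\le B/\sqrt{\delta n}$. So the third derivative of the new function with respect to one entry of $\sqrt n\,A'$ is $O_{\theta,\delta}(n^{-5/2})$.

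Exchange the entries one at a time for Gaussian ones. The first two moments agree, so by Taylor's formula the expectation changes by $O_{\theta,\delta}(n^{-1/2})$ in total. For a large constant $\theta$ we obtain $\E\,\mathcal E(A',v)\ge c_1/3$, uniformly in $(J,u)$.

The rows of $[A',v]$ are independent, and changing one of them changes $\mathcal E$ by at most $1/n$. The bounded differences inequality \cite{Ver} gives
\[
\P\big(\mathcal E(A',v)\le c_1/6\big)\le e^{-c_1^2n/18}.
\]
Choose $\varepsilon_1$ with $C\varepsilon_1^2<c_1/6$, and then $\delta$ with $h(\delta)<c_1^2/36$. A union bound over $(J,u)$ completes the proof.
\end{proof}

\section{Absolute value equations and complementarity}\label{sec:lcp}

The linear complementarity problem $\mathrm{LCP}(M,q)$ asks for $z\ge0$ such that $w=Mz+q\ge0$ and $\ip zw=0$. If it is solvable for every $q$, then $M$ is called a $Q$-matrix. Let $\mathsf N$ denote the standard normal distribution function.

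\begin{corollary}\label{cor:lcp}
Let $A$ be as in Section \ref{sec:univ}, and let $\sigma>0$.
\begin{enumerate}
\item The probability that $x-\sigma A|x|=b$ is solvable for every $b$ tends to $1$ if $\sigma<1$ and to $0$ if $\sigma>1$. For Gaussian $A$ and $\sigma=1+s/\sqrt n$ it tends to $\mathsf N(-\sqrt2\,s)$.
\item The probability that $I-\sigma A$ is a $Q$-matrix tends to $1$ if $\sigma<\sqrt2$ and to $0$ if $\sigma>\sqrt2$. For Gaussian $A$ and $\sigma=\sqrt2(1+s/\sqrt n)$ it tends to $\mathsf N(-2s/\sqrt5)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The substitution $x=z-w$ turns $\mathrm{LCP}(I-\sigma A,q)$ into $x-\sigma A\max(x,0)=-q$. Apply Theorems \ref{thm:univ} and \ref{thm:main} with $(\alpha,\beta)=(-\sigma,\sigma)$ and $(\alpha,\beta)=(0,\sigma)$. In both critical windows, $\varphi(Z_1)^2$ has mean $1+2s/\sqrt n+O(1/n)$. Its variance tends to $2$ and $5$, respectively. The central limit theorem gives the limits.
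\end{proof}

In particular, for $\sigma<\sqrt2$ the system $\dot z_i=z_i(r_i-z_i+\sigma(Az)_i)$ has, with high probability, a saturated equilibrium for every vector $r$ of growth rates. This is a nonnegative equilibrium at which no absent species has a positive growth rate. The constant $\sqrt2$ is optimal for this statement. We make no claim about stability.

\begin{remark}
Coherent orientation does not explain the threshold. Suppose $\max(|\alpha|,|\beta|)>1$, and choose $\alpha'\ne\beta'$ between $\alpha$ and $\beta$ with $\alpha'^2+\beta'^2>2$. The determinant of $I-AD$ is affine in each diagonal entry of $D$. If $F_\infty$ were coherently oriented, the map with slopes $\alpha',\beta'$ would be coherently oriented too, and hence surjective. By Theorem \ref{thm:univ} this is exponentially unlikely. For example, if $1<\sigma<\sqrt2$, then with high probability $I-\sigma A$ is a $Q$-matrix but has a negative principal minor.
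\end{remark}

The row sum argument also gives a short treatment of the limiting case $\sigma=\infty$.

\begin{proposition}
If $M$ and $q$ are independent and Gaussian, then $\mathrm{LCP}(M,q)$ is solvable with probability at most $e^{-cn}$.
\end{proposition}
\begin{proof}
Put $H=[M,q]$, $u=(1,\dots,1)^\top/\sqrt{n+1}$ and $\mathcal T=\{\norm{Hu}^2\ge0.9\}$. The event $\mathcal T$ fails with exponentially small probability.

For $J\subset\{1,\dots,n\}$, let $y$ be a unit vector supported on $J\cup\{n+1\}$ with $(Hy)_J=0$. It is almost surely unique up to sign, and we choose the sign at random. Then $y$ is uniform on its sphere and independent of the rows off $J$. So the event $\mathcal S_J=\{y\ge0,\ Hy\ge0\}$ has probability $2^{-n-1}$. A solution with support $J$ gives $\mathcal S_J$ for one of the two signs. Hence
\[
\P(\text{solvable},\ \mathcal T)\le2^{-n}\sum_J\P(\mathcal T\mid\mathcal S_J).
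\]

Below, $\approx$ allows any fixed error, with exponentially small exceptional probability. For a uniformly chosen $J$ we have $|J|/n\approx1/2$. Given $\mathcal S_J$, the vector $y$ is uniform on the positive part of its sphere, so $m=\ip uy$ satisfies $m^2\approx1/\pi$.

Given also $y$, the block of $H$ with rows $J$ and columns $J\cup\{n+1\}$ is invariant under right rotations fixing $y$. Its singular values keep their original law, and the other entries in these rows are independent and Gaussian. Concentration on the sphere \cite{Ver} gives $\norm{(Hu)_J}^2\approx(1-m^2)/2$.

The remaining entries of $\sqrt n\,Hu$ are independent copies of $m|Z|+\sqrt{1-m^2}\,Z'$, with $Z,Z'$ independent and standard normal. Thus $\norm{(Hu)_{J^c}}^2\approx1/2$. Altogether $\norm{Hu}^2\approx1-1/(2\pi)<0.9$, so the sum above is exponentially small.
\end{proof}

\end{document}
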